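# A (1+o(1))-Loss Reduction from the Randomized k-Server Problem to the Case k = n−1 on Metric Spaces of Small Aspect Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $R_k(M)$ be the optimal randomized competitive ratio for $k$ servers on an $n$-point metric space $M$ of aspect ratio $\Delta$. We prove that $R_k(M)\le(1+o(1))R_{n-1}(M)$ for every $k<n$ whenever $\Delta=o(\log n/\log\log n)$. The same holds for Euclidean point sets of any dimension with $\log\Delta=o(\log^{1/6}n)$, and for tree, planar and minor-free metrics with $\log\Delta=o(\log^{1/3}n)$. On these spaces the $k$-server problem is therefore no harder than metrical task systems, even in the leading constant. If $\Delta\log(\frac nk\log n)=o(\log k)$, we also show that the randomized ratio, the fractional ratio and the ratio of the hardest $(k+1)$-point subspace agree up to a factor $1+o(1)$. The reduction is black-box. We make no claim about its running time.

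## 1 Introduction

In the $k$-server problem of Manasse, McGeoch and Sleator [20], requests arrive one at a time at points of a metric space. One of $k$ servers must go to each request, and the cost is the distance traveled. For deterministic algorithms the metric does not matter. The ratio is at least $k$ on every space with more than $k$ points [20]. Koutsoupias and Papadimitriou [19] proved an upper bound of $2k-1$, and Coester, Koutsoupias and Zbysiński [15] recently lowered it to $k$.

For randomized algorithms the metric does matter. The ratio is $\Theta(\log k)$ on uniform spaces [16]. Bubeck, Coester and Rabani [8] showed that it is $\Omega(\log k)$ on all spaces and $\Omega(\log^2k)$ on some. The first polylogarithmic upper bound is due to Bansal, Buchbinder, Mądry and Naor [1]. Bubeck, Cohen, Lee, Lee and Mądry [10] obtained $O(\log^2k\log n)$, and a preprint of OpenAI [21] obtains $O(\log^2k)$. This settles the worst case over all spaces, but leaves a factor of order $\log k$ open on a given space.

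The best understood case is $k=n-1$. Exactly one point, the *hole*, has no server, and the problem is a metrical task system on the same space. Conversely, the task system ratio is at most $2R_{n-1}+1$ [6]. Several papers start from an algorithm for this case and adapt it to many holes. Bansal, Buchbinder and Naor [2] take this route, and so does Chen [13], whose paper is our starting point. This raises a more basic question: can *every* algorithm for one hole be turned into an equally good algorithm for any number of holes?

A related question concerns fractional algorithms. Türkoğlu [22] showed that they are equivalent to randomized algorithms on the line, on the circle, for $k=2$ and for $k=n-1$. On hierarchically separated trees (HSTs) they can be rounded with constant loss [1]. See [14] for a recent account. Chen [12] conjectured that constant loss is possible on every metric space.

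We answer the first question when the aspect ratio is small. Suppose $M$ embeds into random HSTs of depth $h$ with expected distortion $\alpha$. We prove that for all $k<n$ and $0<\eta\le1/2$,

$$R_k(M)\le(1+\eta)R_{n-1}(M)+O\Big(\frac{\alpha h}{\eta}\log\frac{\Delta\log n}{\eta}\Big).\tag{1}$$

In the usual use of tree embeddings, the distortion multiplies a competitive ratio of order at least $\log k$. In (1) it appears only in an additive term. Since $R_{n-1}=\Omega(\log n)$, that term is of lower order in the three ranges listed in the abstract.

In those ranges every upper bound for task systems carries over to the $k$-server problem with the same leading constant. One example is the bound $O(\log n\log 2\Delta)$ that follows from [4, 9]. We also prove Chen's conjecture, with constant $1+o(1)$, when $\Delta\log(\frac nk\log n)=o(\log k)$.

The idea is to cut the trajectory of each offline hole into *journeys*, and to follow each journey with its own copy of the one-hole algorithm. Copies are kept away from points where they would be likely to meet. The HST is used only to decide which copies carry a real hole. This decision is cheap because events of probability below $1/\mathrm{poly}(\Delta\log n/\eta)$ can be ignored. The rare failures are covered by spare servers, which we simulate by paging.

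Several tools come from earlier work. From [21] we take the use of the conditional law of a hidden offline solution, of slowly updated rank probabilities, and of the minimax theorem. Rank variables also appear in [10]. We use the rounding theorem of [1] and the marking algorithm of [16]. We do not use the bounds claimed in [12, 13]. The longer proofs are in the Appendix.

## 2 Preliminaries

Throughout, $(M,d)$ has $n\ge2$ points, smallest distance $1$ and diameter $\Delta$, and $1\le k<n$. We write $W$ for transportation distance and $\log$ for the binary logarithm. For a sequence $f$, let $\mathrm{TV}(f)=\sum_t|f(t)-f(t-1)|$.

A configuration is a set of $k$ points. The other points are its *holes*. A solution is *lazy* if it moves only when the request is a hole, and then moves one server. We view this as the hole moving to the vacated point. Any solution can be made lazy online, and the cost saved is at least the distance between the two final configurations [20].

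**Definition 2.1.** $R_k=R_k(M)$ is the infimum of all $C$ for which some randomized online algorithm has expected cost at most $C\cdot\mathrm{OPT}+c$ on every fixed request sequence, with $c$ independent of the sequence. A *fractional* algorithm moves divisible mass of total $k$, and must bring one unit to each request. Its optimal ratio is $R_k^{\mathrm{fr}}$.

**Definition 2.2.** Fix lengths $w_j=6^jw_0$ with $w_0\ge1$. In an *HST*, every node has a level $j\ge0$, one less than the level of its parent. For a node $v$ of level $j$ we put $w_v=w_j$. This is the length of the edge from $v$ to its parent.

An *$(\alpha,h)$-embedding* of $M$ is a random HST $\mathcal T$ with root at level $h$, where $\Delta\le w_{h-1}\le6\Delta$. Its leaves are the points of $M$, all at level $0$, and $d\le d_{\mathcal T}$ and $\mathbb E\,d_{\mathcal T}\le\alpha d$. In particular $\alpha\ge2w_0$.

**Lemma 2.3.** Every $M$ has a $(2\Delta,1)$-embedding. It also has an $(O(\beta h),h)$-embedding with $h=O(\log2\Delta)$ in the following cases:

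- $M$ is Euclidean, and $\beta=\sqrt{\log n}$.
- $M$ is a subspace of a weighted graph excluding a fixed minor, and $\beta$ is a constant depending on the minor.

*Proof.* For the first claim take a star with edges of length $\Delta$.

In the other cases, for every $r>0$ there is a random partition into sets of diameter at most $r$ that separates $x$ and $y$ with probability $O(\beta d(x,y)/r)$. See [11, 17] for the Euclidean case and [18] for excluded minors. As in [3], put $w_0=1$ and $h=\lceil\log_6\Delta\rceil+1$. For $1\le j<h$, let level $j$ be the common refinement of such partitions for $r=w_{j-1},\dots,w_{h-2}$. Each level adds $O(\beta d(x,y))$ to the expected distance. ∎

The next three lemmas are known.

**Lemma 2.4** ([1, Section 5.2]). Suppose masses in $[0,1]$ on the leaves of an HST change online. Suppose they are initially integral and have a constant sum. Then one can maintain a random set of *tokens*, at most one per leaf, such that each leaf holds a token with probability equal to its mass. The number of tokens equals the total mass. Their expected movement is $O(1)$ times the transportation cost of the masses.

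In [1] all leaves have the same depth. Extending each leaf by a path down to level $0$ changes distances by a factor of at most $6/5$.

**Lemma 2.5.**

(a) [8, Proposition 8] In the *chasing problem*, a single point must move into each of a sequence of nonempty sets. Its optimal randomized ratio on $M$ is $R_{n-1}(M)$.

(b) $R_k=\Omega(\log k)$ [8], and $R_{n-1}=O(\log^2n)$ [9].

**Lemma 2.6.**

(a) [16] With cache size $k$, the marking algorithm makes in expectation at most $2\ln(ek)$ times as many faults as the best offline paging algorithm with the same initial cache.

(b) [5, 7] Consider a task system with $N$ states at mutual distance $D$, and let $0<\eta\le1$. Up to an additive constant, some randomized algorithm has expected cost at most $(1+\eta)B+O(\eta^{-1}D\log N)\,s$, whenever some sequence of states has service cost $B$ and $s$ switches.

## 3 The Case of One Hole, and a Reduction to Short Sequences

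We will start a one-hole algorithm many times, so we cannot afford its additive constant. The next lemma replaces that constant by a term that telescopes.

**Lemma 3.1.** Let $C>R_{n-1}$. There is a $C$-Lipschitz function $\Psi:M\to\mathbb R$ with the following property. For each $p\in M$ there is a deterministic online rule, called a *tracker*, that starts with the distribution $q_0$ concentrated at $p$. It answers nonempty sets $U_1,U_2,\dots$ with distributions $q_i$ on $U_i$. For every path with $x_0=p$ and $x_i\in U_i$,

$$\sum_{i=1}^mW(q_{i-1},q_i)\le C\sum_{i=1}^md(x_{i-1},x_i)+\Psi(p)-\Psi(x_m)+1 .$$

*Proof.* Take a $C$-competitive chasing algorithm. For a request sequence $\sigma$, let $F(\sigma)$ be the sum of the transportation distances between consecutive laws of its position. This is at most its expected cost. Hence

$$\Psi(p)=\inf\{C\cdot\mathrm{OPT}(\sigma)-F(\sigma):\sigma\text{ ends with the request }\{p\}\}$$

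is finite. Continue such a $\sigma$ with $U_1,\dots,U_m,\{x_m\}$, and let $q_i$ be the law of the position after $U_i$. The optimum grows by at most the length of the path, so

$$\Psi(x_m)\le C\cdot\mathrm{OPT}(\sigma)-F(\sigma)+C\sum_id(x_{i-1},x_i)-\sum_iW(q_{i-1},q_i).$$

Taking $m=1$ and the infimum over $\sigma$ gives the Lipschitz bound. Fixing one $\sigma$ within $1$ of the infimum gives the tracker. ∎

From now until Theorem 5.2, fix $0<\eta\le1/4$ and put

$$C=R_{n-1}+1,\qquad P=\lceil\Delta/\eta\rceil,\qquad\Gamma=2P\Delta\ln(ek).$$

For a $k$-server solution $Y=(Y_0,\dots,Y_L)$, define

$$V(Y)=C\cdot\mathrm{cost}(Y)+\sum_{p\notin Y_0}\Psi(p)-\sum_{p\notin Y_L}\Psi(p).$$

Split a request sequence greedily into *phases*, each a maximal interval with at most $k$ distinct points. Call the sequence *short* if it has at most $P$ phases. An *algorithm with spares* may at any time place a new server at any point, at price $\Gamma$.

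**Lemma 3.2.** Let $\kappa,\kappa'\ge0$. Suppose the following holds for every initial configuration, every distribution on short sequences of a common length, and every choice of a lazy solution $Y$ for each sequence: some randomized online algorithm with spares has expected cost at most $\mathbb E[\kappa V(Y)+\kappa'\mathrm{cost}(Y)]$. Then

$$R_k\le(1+2\eta)(\kappa C+\kappa').$$

## 4 A Fractional Algorithm for Any Number of Holes

Fix a distribution on requests $r_1,\dots,r_L$ and solutions $Y$ as in Lemma 3.2. Let $Q=\mathbb E\,\mathrm{cost}(Y)$. We call the holes of $Y$ *hidden holes*. The algorithm does not know $Y$, but it knows the law of $Y$ given the history $\mathcal F_t=(r_1,\dots,r_t)$. Put $u_p(t)=\Pr(p\notin Y_t\mid\mathcal F_t)$.

Suppose $M$ has an $(\alpha,h)$-embedding. By averaging, we can fix one tree of the embedding in which $Y$ has expected cost at most $\alpha Q$. Set

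$$\varepsilon_1=\frac{\eta}{2\Gamma},\quad\varepsilon_2=\frac{\varepsilon_1}{\Gamma},\quad\varepsilon_3=\frac{\varepsilon_1\varepsilon_2}{4},\quad\delta=\frac{\varepsilon_3}{8h^2C\Gamma},\quad\gamma=\eta\delta,\quad A=\frac{\alpha h}{\eta}\log\frac1\gamma .$$

Since $C=O(\log^2n)$ and $h=O(\log2\Delta)$, we have $\log(1/\gamma)=O\big(\log\frac{\Delta\log n}{\eta}\big)$.

We maintain a set $H_t$ of *heavy* points, which trackers must avoid. Initially $H_0=M\setminus Y_0$.

> **Algorithm 4.1.** When $r_t$ arrives:
>
> 1. *Release* every $p\in H_{t-1}$ with $p=r_t$ or $u_p(t-1)<\delta$. Let $H$ be the rest of $H_{t-1}$.
> 2. For each released $p$ and each $0\le j<h$, start a tracker at $p$, named $(t,p,j)$.
> 3. Give each running tracker $o=(s,p,j)$ the set $\{x:d(p,x)\le w_j\}\setminus(H\cup\{r_t\})$, and let $q_o$ be its answer. If the set is empty, stop $o$ permanently and put $q_o=0$.
> 4. If some point $x$ has $\sum_o\Pr(E_o\mid\mathcal F_t)\,q_o(x)\ge\varepsilon_3$, *mark* one such point by adding it to $H$, and return to step 3.
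> 5. Put $H_t=H$ and $q_o(t)=q_o$.
>
> Here $E_o$, for $o=(s,p,j)$, is the following event. A hidden hole was at $p$ at time $s-1$, and every set given to $o$ so far, at any time $t'$, contained the position of that hole at time $t'$.

The loop ends because $H$ grows. Note that $r_t\notin H_t$.

If $p$ is released at time $t$ and held a hidden hole at time $t-1$, that hole starts a *journey* from $p$. The journey ends at the first time $t'\ge t$ at which the hole is in $H_{t'}$, or at time $L$ if there is none. Every move of a hidden hole belongs to exactly one journey.

**Lemma 4.1.** The expected number of marks is at most $8hCQ/\varepsilon_3$. The expected number of journeys is at most $2Q$.

For every possible name $(t,p,j)$, add a *tracker leaf* of level $j$ to the tree, as a child of the level-$(j+1)$ ancestor of $p$. Call the resulting tree $\mathcal T$, its root $\rho$, and its original leaves *point leaves*.

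The *class* of a journey is the least $j$ such that the whole journey stays within distance $w_j$ of its start. It may depend on future requests. This is not circular, because Algorithm 4.1 does not use classes.

A hidden hole at a heavy point *occupies* the corresponding point leaf. Any other hidden hole is on a journey. If that journey started at time $s$ from $p$ and has class $j$, the hole occupies the leaf $(s,p,j)$.

A point leaf $p$ is *alive* at time $t$ if $p\in H_t$ and $u_p(t)\ge\delta$. A tracker leaf is alive from the start of its tracker up to, but not including, the first time its conditional probability of being occupied is below $\delta$.

Let $N_v(t)$ be the number of occupied alive leaves in the subtree of $v$. For a leaf $o$, put $z_o(t)=\mathbb E[N_o(t)\mid\mathcal F_t]$.

**Lemma 4.2.** In (a) and (b), the sums run over alive tracker leaves.

(a) $\sum_oz_o(t)\,q_o(t)(x)<\varepsilon_3$ for all $x$ and $t$.

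(b) $\mathbb E\sum_t\sum_oz_o(t)\,W(q_o(t-1),q_o(t))\le\mathbb E\,V(Y)+2Q$.

(c) $\mathbb E\sum_vw_v\mathrm{TV}(N_v)=O(\alpha Q)$ and $\mathbb E\,\mathrm{TV}(N_\rho)=O(Q/\Gamma)$.

(d) The expected number of times that a leaf becomes or ceases to be alive is $O(Q/(\delta\Gamma))$.

The probabilities $z_o$ can fluctuate too much to be followed exactly. We follow them with the next lemma, a variant of the rank tracking in [21].

**Lemma 4.3.** Let $X_t\in\{0,1\}$ be random variables with $X_0$ constant. Let $Z_t=\gamma+\mathbb E[X_t\mid\mathcal F_t]$ and $0<\xi\le1$. There are $\mathcal F_t$-measurable estimates $\hat Z_t\in[Z_t,(1+\xi)Z_t]$ with

$$\mathbb E\,\mathrm{TV}(\hat Z)=O(\xi^{-1}\log(1/\gamma))\,\mathbb E\,\mathrm{TV}(X).$$

*Proof.* Let $a_0=Z_0$. If $Z_t$ and $a_{t-1}$ differ by a factor of more than $1+\xi/3$, *refresh* by setting $a_t=Z_t$. Otherwise keep $a_t=a_{t-1}$. Put $\hat Z_t=(1+\xi/3)a_t$.

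Let $D(x,a)=x\ln(x/a)-x+a$, so that $D(x,a)\ge(x-a)^2/(2\max\{x,a\})$. The potential $D(X_t+\gamma,a_t)$ is nonnegative and starts at $0$. A change of $X$ raises it by $O(\log(1/\gamma))$. A refresh lowers its conditional expectation by $D(Z_t,a_{t-1})\ge\frac\xi8|a_t-a_{t-1}|$. Summing over $t$ gives the claim. ∎

Call a point of $H_0$ *fixed* until its first request. A fixed point is heavy and is surely a hidden hole. Let $f_v(t)$ be the number of fixed points in the subtree of $v$.

**Theorem 4.4.** One can choose leaf masses $y_o(t)$ online, with subtree sums $y_v(t)$ and $y_v(0)=f_v(0)$, such that:

(a) $f_o\le y_o\le\min\{1,(1+3\eta)z_o\}$ for every leaf $o$.

(b) $y_\rho$ never increases, and $\mathbb E[n-k-y_\rho(L)]=O(AQ/\Gamma)$.

(c) The movement $F=\sum_vw_v\mathrm{TV}(y_v)$ satisfies $\mathbb E\,F=O(AQ)$.

## 5 A Randomized Algorithm for Any Number of Holes

We now turn the masses $y_o$ into real holes. Lemma 2.4 alone is not enough. It could make two unlikely tracker leaves hold tokens together, and their trackers could be at the same point. We therefore pool small masses and sample independently from each pool.

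A node $v$ is *big* from the first time that $y_v-f_v\ge\varepsilon_1$ or $f_v<f_v(0)$. Before that it is *small*. Ancestors of big nodes are big.

The *pool* of a big node $v$ consists of the non-fixed leaves whose lowest big ancestor is $v$. Here a leaf counts as its own ancestor. Let $S_v$ be the mass of the pool, and put $S_v=0$ for small $v$. While the root is small, all mass is on fixed points. Hence $f_\rho+\sum_vS_v=y_\rho$ at all times.

Build an HST $\mathcal T'$ from $\mathcal T$ as follows. Let $h'>h$ be least with $w_{h'}\ge\Gamma$, so that $w_{h'}=O(\Gamma)$. Extend $\mathcal T$ upward by a path to level $h'+1$. Attach $n+|\mathcal T|$ *depot* leaves to the new root, where $|\mathcal T|$ is the number of nodes of $\mathcal T$. For every node $v$ of $\mathcal T$, add $n$ *seats* and one *garage*, all as leaves that are siblings of $v$.

> **Algorithm 5.1.**
>
> 1. Put the following masses on the leaves of $\mathcal T'$, and mass $0$ elsewhere.
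>    - Each fixed point has mass $1$.
>    - The seats of $v$ are filled in order, to a total of $(S_v-\varepsilon_2)^+$.
>    - The garage of $v$ has mass $1$ if $v$ is small, and $1-(\varepsilon_2-S_v)^+$ if $v$ is big.
>    - The depot leaves are filled in order, to a total of $n-k-y_\rho+\varepsilon_2\cdot\#\{\text{big nodes}\}$.
> 2. The total mass is always $n-k+|\mathcal T|$. Round the masses to tokens by Lemma 2.4.
> 3. When $S_v>0$, each seat of $v$ selects a leaf $o$ of the pool with probability $y_o/S_v$. Its consecutive selections are coupled optimally for $d_{\mathcal T}$.
> 4. Each running tracker $o$ has a *position* with law $q_o(t)$. Its consecutive positions are coupled optimally for $d$. The position of a point leaf is that point.
> 5. Count one server at each point of $M$. Subtract one at each fixed point. For each seat with a token, subtract one at the position of its selected leaf. For each garage without a token, add one at the location of that garage.
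> 6. A seat with a token *arrives* if its token, its selected leaf or the position of that leaf is new. If it arrives at a point that it shares with another seat with a token, buy a spare server and leave it there.

The location of the garage of $v$ is the point, or the starting point, of some chosen leaf in the subtree of $v$. Given the requests, the rounding, the selection processes of the seats and the position processes of the trackers are all independent.

**Theorem 5.1.** Algorithm 5.1 is a valid online algorithm with spares. Its expected cost is at most $(1+\eta)(1+3\eta)\,\mathbb E\,V(Y)+O(AQ)$.

We apply Lemma 3.2 and rescale $\eta$. The difference between $C$ and $R_{n-1}$ is absorbed in the additive term. This gives our main result.

**Theorem 5.2.** If $M$ has an $(\alpha,h)$-embedding, then for all $1\le k<n$ and $0<\eta\le1/2$,

$$R_k\le(1+\eta)R_{n-1}+O\Big(\frac{\alpha h}{\eta}\log\frac{\Delta\log n}{\eta}\Big).$$

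Now use Lemma 2.3 and $R_{n-1}=\Omega(\log n)$, and let $\eta$ tend to $0$ slowly.

**Corollary 5.3.** As $n\to\infty$, we have $\max_{k<n}R_k(M)=(1+o(1))R_{n-1}(M)$ in each of these cases:

1. $M$ is arbitrary and $\Delta=o(\log n/\log\log n)$.
2. $M$ is Euclidean and $\log\Delta=o(\log^{1/6}n)$.
3. $M$ is a subspace of a weighted graph excluding a fixed minor, and $\log\Delta=o(\log^{1/3}n)$.

## 6 Subspaces with k+1 Points and Fractional Algorithms

Let $R_k^*$ be the maximum of $R_k(S)$ over all subspaces $S\subseteq M$ with $k+1$ points. Then

$$R_k^*\le R_k^{\mathrm{fr}}\le R_k .$$

For the second inequality, take marginals. The first is the equivalence of [22] for $k+1$ points. Indeed, a lazy fractional algorithm that starts in $S$ and receives requests in $S$ keeps its mass in $S$, with at most one unit per point. The missing unit is a probability distribution for the hole, and consecutive distributions can be coupled at the same cost.

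**Lemma 6.1.** For $0<\eta\le1/2$,

$$R_{n-1}\le(1+\eta)R_k^*+O\Big(\frac\Delta\eta\log\frac{\Delta n}{\eta k}\Big).$$

We combine this with Theorem 5.2 for the star embedding, and use $R_k^*=\Omega(\log k)$.

**Theorem 6.2.** For every $M$, all $1\le k<n$ and $0<\eta\le1/2$,

$$R_k^*\le R_k^{\mathrm{fr}}\le R_k\le(1+\eta)R_k^*+O\Big(\frac\Delta\eta\log\frac{\Delta n\log n}{\eta k}\Big).$$

In particular, if $k\to\infty$ and $\Delta\log(\frac nk\log n)=o(\log k)$, the three ratios agree up to a factor $1+o(1)$.

## 7 Conclusion

On the spaces of Corollary 5.3, one hole is asymptotically the hardest case of the randomized $k$-server problem. We do not know whether $R_k=O(R_{n-1})$ or $R_k=O(R_k^{\mathrm{fr}})$ holds without restrictions. On general spaces the additive term in (1) stops being of lower order at about $\Delta=\log n/\log\log n$. Going much further seems to require a replacement for the tree in Theorem 4.4.

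## Appendix

### Proofs for Section 3

**Proof of Lemma 3.2.**

*Removing the spares.* Let $B$ be an algorithm with spares, run on a short sequence. Make it lazy, so that each spare appears at its first use and all servers stand on distinct points. Suppose it buys $m$ spares.

Regard the $k+m$ servers of $B$ as pages, with the original $k$ in the cache. At time $t$, request the page of the server at $r_t$. A server that has served a request in the current phase stands on a point requested in that phase. So each phase uses at most $k$ pages. An offline paging algorithm can load them at the start of each phase, with at most $Pm$ faults in total.

Run the marking algorithm on this page sequence, with independent randomness. Keep one real server at the position of each cached page. A fault costs at most $\Delta$. By Lemma 2.6(a), the expected extra cost is at most $2\ln(ek)Pm\Delta=\Gamma m$, which is what $B$ paid for its spares. Hence the hypothesis holds for ordinary algorithms.

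*Removing the distribution.* Let $b(\sigma)$ be the minimum of $\kappa V(Y)+\kappa'\mathrm{cost}(Y)$ over lazy solutions for $\sigma$. Since $\Psi$ is $C$-Lipschitz, making a solution lazy does not increase $V$. So $b(\sigma)$ is also the minimum over all solutions.

For each length $L$ there are finitely many sequences and finitely many deterministic lazy algorithms. By the minimax theorem, one randomized algorithm has expected cost at most $b(\sigma)$ on every short $\sigma$ of length $L$. It has the same guarantee on shorter sequences, since repeating the last request does not change $b$.

Randomized lazy algorithms form a compact product of simplices, one for each history. Each guarantee is a closed condition. So for each initial configuration, one algorithm satisfies them for all short $\sigma$.

*Arbitrary sequences.* Group the phases into blocks of $P$ phases, except that the first block has a uniformly random number of phases in $\{1,\dots,P\}$. Restart the above algorithm in each block.

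Suppose a request shows that a block has ended. Let $I$ be the set of $k$ points requested in its last phase. Before restarting, give the algorithm the points of $I$ cyclically until its configuration is $I$. This creates no new phase. The value of $b$ stays bounded, while every unsuccessful round costs at least $1$. So the process ends almost surely.

By monotone convergence, the expected cost of the block is at most $\kappa V(Y)+\kappa'\mathrm{cost}(Y)$, for any solution $Y$ of the block that starts where the algorithm started and ends at $I$.

Let $Y^*$ be an optimal lazy solution for the whole sequence. In each block take the solution that joins $Y^*$, follows it, and then moves to $I$. In the last block omit this final move.

At the end of a phase, every point of $I$ that $Y^*$ does not cover was vacated during the phase. So $W(Y^*,I)$ is at most $\Delta$ times the cost of $Y^*$ in the phase. Each phase ends a block with probability $1/P$. Hence the chosen solutions have expected total cost at most

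$$(1+2\Delta/P)\,\mathrm{OPT}\le(1+2\eta)\,\mathrm{OPT}.$$

Their $\Psi$ terms telescope to at most $Ck\Delta$. This proves the lemma. ∎

### Proofs for Section 4

**Proof of Lemma 4.1.** Let $m$ be the expected number of marks and $J$ the expected number of journeys. Both are finite.

A journey started by a request contains a move, so such journeys contribute at most $Q$ to $J$. Every other release follows its own mark, and starts a journey with conditional probability less than $\delta$. Thus

$$J\le Q+\delta m .$$

Fix an outcome, a journey of length $\ell$, and one of the $h$ trackers $o$ started with it. Once $E_o$ fails, it fails forever. By Lemma 3.1, the tracker pays at most $2C\ell+1$ while $E_o$ holds.

Consider the marks made while $E_o$ holds. After each of them, except possibly the last, $E_o$ still holds when $o$ answers its next set. That answer moves the mass $q_o(x)$ off the marked point $x$, at cost at least $q_o(x)$. So the sum of $q_o(x)$ over these marks is at most $2C\ell+2$.

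The marks at time $t$ and the values $q_o(x)$ are determined by $\mathcal F_t$. We sum the condition in step 4 over all marks and take expectations. This gives

$$\varepsilon_3m\le h(2CQ+2J)\le4hCQ+2h\delta m .$$

Since $2h\delta\le\varepsilon_3/2$, we get $m\le8hCQ/\varepsilon_3$. Then $J\le2Q$. ∎

**Proof of Lemma 4.2.**

(a) If a tracker leaf $o$ is occupied at time $t$, then $E_o$ holds at the end of step $t$. Now use the condition that ended the loop.

(b) The tracker costs are determined by $\mathcal F_t$, so we may replace $z_o(t)$ by $N_o(t)$. Consider a journey of length $\ell$ from $p$ to $p'$. It contributes at most the cost of its tracker up to the last time the journey occupies that tracker's leaf. By Lemma 3.1 and the Lipschitz bound, this is at most

$$C\ell+\Psi(p)-\Psi(p')+1.$$

The expression is nonnegative, so the bound also holds for a journey that never occupies its leaf. Each journey of a hole starts where its previous journey ended, so the $\Psi$ terms telescope. The total is at most $V(Y)$ plus the number of journeys.

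(d) Every release follows its own mark, or is the first request to a point of $H_0$. There are at most $\mathrm{cost}(Y)$ releases of the second kind. Each release starts $h$ trackers. By Lemma 4.1, the expected number of marks, releases and trackers is

$$O(h^2CQ/\varepsilon_3)=O(Q/(\delta\Gamma)).$$

A tracker leaf changes status at most twice. After time $0$, a point leaf becomes alive only at a time when it is marked. An initially alive leaf stays alive until its first request. This proves (d).

(c) First count all occupied leaves, alive or not. Consider a journey of class $j$ and length $\ell$ from $p$ to $p'$. In the tree it travels at most $d_{\mathcal T}(p,p')+6w_j$. By the definition of the class, $w_j\le w_0+6\ell$. The expected total is at most $\alpha Q+12w_0Q+36Q=O(\alpha Q)$. This movement does not change the count at the root.

Next consider occupied leaves that are not alive. Each mark is followed by at most one time at which the point is heavy but not alive, since the point is released in the next step. At that time it is occupied with conditional probability less than $\delta$. When a tracker leaf first fails to be alive after its start, it too is occupied with conditional probability less than $\delta$, and no hole enters it later.

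By the count in (d), the expected number of such episodes is $O(Q/\Gamma)$. Each adds at most $2$ to the variation of each node on one leaf-to-root path. As $w_\rho\le36\Delta=O(\Gamma)$, both claims follow. ∎

**Proof of Theorem 4.4.**

*Capacities.* Let $\xi=\eta/(h+1)$ and $K_j=(1+\xi)^{h+1-j}$ for $0\le j\le h+1$. Let $n_v$ be the number of alive leaves in the subtree of $v$, and let $z_{v,i}=\Pr(N_v\ge i\mid\mathcal F_t)$ for $i\ge1$. Define

$$G_j(v)=\sum_{i\le n_v}\min\{1,K_j(z_{v,i}+\gamma)\}.$$

Put $\theta=1/K_j-\gamma>0$. The numbers $z_{v,i}$ are nonincreasing in $i$ and vanish for $i>n_v$. Hence

$$\frac{G_j(v)}{K_j}=\gamma n_v+\sum_i\min\{z_{v,i},\theta\}=\gamma n_v+\min_{a\in\mathbb Z_{\ge0}}\big(a\theta+\mathbb E[(N_v-a)^+\mid\mathcal F_t]\big).$$

For an internal node $v$, take $a$ to be the sum of the minimizers of its children $c$. This gives $G_j(v)\le\sum_cG_j(c)$.

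Apply Lemma 4.3 to the indicator of $N_v\ge i$, obtaining $\hat Z_{v,i}$. For $v$ of level $j$, put

$$b_v=\sum_{i\le n_v}\min\{1,K_{j+1}\hat Z_{v,i}\}.$$

Then $G_{j+1}(v)\le b_v\le G_j(v)$. Therefore $b_v\le\sum_cb_c$ at internal nodes. Since $N_v\ge f_v$ surely, $b_v\ge f_v$, with equality at time $0$.

An alive leaf has $z_o\ge\delta$. So it has $b_o\le1$ and

$$b_o\le e^\eta(1+\eta)z_o\le(1+3\eta)z_o.$$

Other leaves have $b_o=0$.

We have $\sum_i\mathrm{TV}(\mathbf 1_{N_v\ge i})=\mathrm{TV}(N_v)$. A term with $i>n_v$, which is omitted from $b_v$, would have value at most $2\gamma$. Hence

$$\mathbb E\,\mathrm{TV}(b_v)\le O\Big(\frac h\eta\log\frac1\gamma\Big)\mathbb E\,\mathrm{TV}(N_v)+2\gamma\,\mathbb E\,\mathrm{TV}(n_v).$$

By Lemma 4.2(c) and (d),

$$\mathbb E\sum_vw_v\mathrm{TV}(b_v)=O(AQ),\qquad\mathbb E\,\mathrm{TV}(b_\rho)=O(AQ/\Gamma).\tag{2}$$

*Masses.* Put $y_\rho(t)=\min_{s\le t}b_\rho(s)$. Then (b) follows from (2). Since $f_\rho$ never increases, $f_\rho\le y_\rho\le b_\rho$.

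We maintain $f_v\le y_v\le b_v$ from the root downward. Given the new value of $y_v$, first lower each child that exceeds its new capacity to that capacity. Then move the children within their intervals $[f_c,b_c]$, all in one direction, until they sum to $y_v$. This is possible because

$$\sum_cf_c=f_v\le y_v\le b_v\le\sum_cb_c.$$

This proves (a). The rule also gives

$$\sum_c\mathrm{TV}(y_c)\le\mathrm{TV}(y_v)+2\sum_c\mathrm{TV}(b_c).$$

Multiply by $w_v/6$, sum over internal nodes, and use $\mathrm{TV}(y_\rho)\le\mathrm{TV}(b_\rho)$. We get $F\le F/6+2\sum_vw_v\mathrm{TV}(b_v)$. Now (c) follows from (2). ∎

### Proofs for Section 5

**Proof of Theorem 5.1.** Fix the request sequence until the last step of the proof.

*Token movement.* Put mass $1$ on each fixed point and mass $S_v$ on each node $v$ of $\mathcal T$. Let $\bar y_v$ be the resulting mass in the subtree of $v$. It equals $y_v(0)$ while $v$ is small, and $y_v$ afterwards. So $\mathrm{TV}(\bar y_v)\le\mathrm{TV}(y_v)$.

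At internal nodes $S_v=\bar y_v-\sum_c\bar y_c$. At leaves $\mathrm{TV}(S_v)\le\mathrm{TV}(y_v)$, because a fixed point has mass $0$ just after its first request. Therefore

$$\sum_vw_v\mathrm{TV}(S_v)=O(F).\tag{3}$$

The seats and garage of a big node $v$ hold $1+S_v-\varepsilon_2$ in total, at distance $2w_v$ from $v$. The depot mass never decreases. So the masses on $\mathcal T'$ have transportation cost $O(F+\Gamma D)$, where $D$ is the final depot mass.

At most $F/\varepsilon_1+(h+1)\,\mathrm{cost}(Y)$ nodes become big. Since $\Gamma\varepsilon_2=\varepsilon_1$,

$$\Gamma D\le\Gamma(n-k-y_\rho(L))+F+(h+1)\,\mathrm{cost}(Y).\tag{4}$$

*Charges.* Regard the depot as an extra point at distance $\Gamma$ from all of $M$, with a large stock of servers. Taking a server from it is the purchase of a spare.

The position of a leaf $o$ is within $w_o$ of its point or starting point $p$, and $d_{\mathcal T}(o,p)\le3w_o$. So for leaves $o,o'$, their positions at any two times are at distance at most

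$$4w_o+4w_{o'}+d_{\mathcal T}(o,o').\tag{5}$$

The counts in step 5 change in three ways, which we charge as follows.

(i) A token moves between leaves $s\ne s'$ of $\mathcal T'$. We may assume that a leaf which holds a token before and after the step keeps it. A seat or garage of $v$ has an edge of length $w_v$, and is within $3w_v$ of every leaf in the subtree of $v$. By (5), the corresponding move in $M$ has length $O(d_{\mathcal T'}(s,s'))$. The same holds for moves to and from the depot. We charge this bound. By Lemma 2.4 the expected total is $O(F+\Gamma D)$.

(ii) A seat keeps its token and changes its selection from $o$ to $o'$. By (5) we may charge $5d_{\mathcal T}(o,o')$.

Let $S,S'>0$ be the old and new pool masses at $v$. Let $m_u,m_u'$ be their parts in the subtree of a proper descendant $u$ of $v$. In expectation at most $\min\{S,S'\}$ seats of $v$ keep a token. Their expected movement in the tree is at most

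$$\min\{S,S'\}\sum_uw_u\Big|\frac{m_u}{S}-\frac{m'_u}{S'}\Big|\le\sum_uw_u|m_u-m'_u|+w_v|S-S'|.$$

In the subtree of a child of $v$ that stays small, $m_u$ changes exactly as $y_u$ does. In the subtree of a child that was already big, $m_u=m_u'=0$. A child $c$ that becomes big contributes $O(w_c)$ times its old pooled mass, which is at most $\mathrm{TV}(y_c)$. This happens once for each $c$. Together with (3), the expected total is $O(F)$.

(iii) A seat keeps its token and its selected tracker leaf $o$. We charge the distance moved by the position of $o$. The expected number of seats with a token that select $o$ at time $t$ is at most $y_o(t)$. By independence and Theorem 4.4(a), the expected total is at most

$$(1+3\eta)\sum_t\sum_oz_o(t)\,W(q_o(t-1),q_o(t)).$$

Let $U$ be the expected sum of all these charges.

*Validity.* Trackers avoid $H_t$, and a point leaf of positive mass is in $H_t$. Fixed points belong to no pool. So no seat is at a fixed point, and no tracker shares a point with a selected point leaf.

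By induction on time, step 6 has left at least $m-1$ spares at any point shared by $m$ seats with tokens. Hence all server counts, including these spares, are nonnegative. Apart from the purchases in step 6, consecutive counts differ by the unit moves in (i)–(iii). So the transportation distance between them is at most the sum of the charges.

Finally, $r_t$ is not heavy and all trackers avoid it. So it has a server.

*Collisions.* Every arrival carries a charge of at least $1$. So the expected number of arrivals is at most $U$.

Fix a time and a seat $s$ of a node $v$. Condition on the rounding, on the selection process of $s$, and on the position process of the leaf $o$ that $s$ currently selects. These determine whether $s$ arrives, and its position $x$. Suppose it arrives. Another seat with a token can be at $x$ in two ways.

First, it may select the same leaf $o$. Then it is another seat of $v$, so $S_v>1$ and $v$ is internal. Hence $o$ is small and $y_o<\varepsilon_1$. At most $S_v$ other seats of $v$ have tokens, and each selects $o$ with probability $y_o/S_v$. So this case has probability at most $\varepsilon_1$.

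Second, it may select a different leaf $o'$, which must be a tracker leaf. A node $v'$ has at most $S_{v'}+1$ seats with tokens, and none unless $S_{v'}>\varepsilon_2$. So the conditional expected number of seats with tokens that select $o'$ is at most $2y_{o'}/\varepsilon_2$. The position of $o'$ is independent of the conditioning and of all selections. By Theorem 4.4(a) and Lemma 4.2(a), this case has probability at most

$$\frac{2}{\varepsilon_2}\sum_{o'}y_{o'}\,q_{o'}(x)\le\frac{4\varepsilon_3}{\varepsilon_2}=\varepsilon_1 .$$

The expected cost of step 6 is therefore at most $2\varepsilon_1\Gamma U=\eta U$.

*Total cost.* The algorithm pays at most $(1+\eta)U$ in expectation. Now average over the requests. Lemma 4.2(b), Theorem 4.4(b) and (c), and (4) give

$$\mathbb E\,U\le(1+3\eta)\,\mathbb E\,V(Y)+O(AQ).$$

This proves the theorem. ∎

### Proofs for Section 6

**Proof of Lemma 6.1.** We give a chasing algorithm for $M$. Put $C=R_k^*+1$, $\lambda=\Delta/\eta$, $\ell=\lambda/\eta$ and $m=\lfloor\ell\rfloor+1$.

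If $k<m$, the additive term in the lemma is $\Omega(\Delta\log n)$. The lemma then follows from the bound $R_{n-1}=O(\Delta\log n)$ given by the marking algorithm. So assume $k\ge m$.

Partition $M$ into at most $3mn/k$ parts of size at most $\lfloor k/m\rfloor$. Extend each union of at most $m$ parts to a set of $k+1$ points. This gives $N\le(3mn/k)^m$ sets. Every path of length at most $\ell$ visits at most $m$ points, so it lies in one of them.

For each such set $S$ we define a chasing algorithm $B_S$ on $M$. It splits the requests greedily into *epochs*. An epoch is a maximal interval that can be served by a path in $S$ of length at most $\lambda$, with a free starting point. A request disjoint from $S$ forms an epoch by itself.

At the start of an epoch, $B_S$ jumps to a point of the requested set, in $S$ if possible. It then follows the tracker of Lemma 3.1 for the space $S$, coupling consecutive distributions optimally. Its expected cost in an epoch is at most

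$$\Delta+C(\lambda+\Delta)+C\Delta+1\le(1+4\eta)C\lambda .$$

Cut the optimal path greedily into at most $\mathrm{OPT}/\ell+1$ time intervals, within each of which it travels at most $\ell$. On one such interval it lies in some $S$.

Consider the epochs of $B_S$ that meet the interval, other than the first and the last. On each of them, together with the following request, the optimal path travels more than $\lambda$. These parts of the path share no move. So at most $\ell/\lambda+2$ epochs meet the interval, and $B_S$ pays at most $(1+4\eta)(1+2\eta)C\ell$ on it.

Now regard the algorithms $B_S$ as the states of a task system at mutual distance $\Delta$, with their expected costs as service costs. Follow the algorithm chosen by Lemma 2.6(b), using independent randomness. The resulting ratio is at most

$$(1+O(\eta))C+O\Big(\frac{\Delta\log N}{\eta\ell}\Big)=(1+O(\eta))C+O\Big(\frac\Delta\eta\log\frac{\Delta n}{\eta k}\Big).$$

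Rescaling $\eta$ completes the proof. ∎
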